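# Nonuniform-Cost Binary Search and Chain Join Ordering are as Hard as Minimum-Weight Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knuth-Yao speedup finds an optimal binary search tree on $n$ keys in $O(n^2)$ time. Wachs extended it to searching a tape on which a move of length $d$ costs $b+ad$. Several close relatives of these problems have cubic dynamic programs but no known near-quadratic algorithm.

We show that three of them are as hard as finding a minimum-weight clique. The first is tape search with move cost $b+ad^\theta$, for every fixed positive rational $\theta\ne1$. The second is binary search in which each key has its own probe cost. In both, the access weights of keys and gaps are part of the input. The third is the Knuth-Yao recurrence with $w(i,j)=\alpha_i\beta_j$, which is the problem of minimizing the total intermediate result size of a chain query over bushy join trees without cross products.

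If any of the three can be solved in $O(n^c)$ time, $c\ge2$, on inputs with $O(\log n)$-bit numbers, then for every fixed $k$ the minimum weight of a $3k$-clique in an $r$-vertex graph with polynomially bounded weights can be found in $\tilde O(r^{c(k+1)})$ time. The best exponents we know of for that problem exceed $2.99k$.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems—*Sorting and searching*; H.2.4 [**Database Management**]: Systems—*Query processing*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Dynamic programming, quadrangle inequality, tape search, join ordering, fine-grained complexity

## 1. *Introduction*

1.1. HISTORY. Many optimization problems over binary trees lead to the recurrence

$$B_{i,i}=0,\qquad B_{i,j}=w(i,j)+\min_{i<t\le j}\,(B_{i,t-1}+B_{t,j})\quad(0\le i<j\le n).\tag{1}$$

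Direct evaluation takes $\Theta(n^3)$ time. Knuth [1971] reduced this to $O(n^2)$ for optimal binary search trees. Yao [1980] did so for every $w$ that satisfies the quadrangle inequality and is monotone under inclusion of intervals. Wachs [1989] and Borchers and Gupta [1994] treated certain costs that also depend on $t$. Bein et al. [2009] derived all of these speedups from total monotonicity and made them work online.

These results give sufficient conditions. When the conditions fail, one would like to know whether some other decomposition still yields quadratic time. We study three cases.

The first is Wachs's own problem. Her theorem needs the cost of a move to be an affine function of its length. A head that accelerates behaves differently: short disk seeks are commonly modeled by $b+a\sqrt d$ [Ruemmler and Wilkes 1994]. For general position-dependent access costs there is a cubic algorithm [Navarro et al. 2000].

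The second is search in which each key has its own probe cost, studied by Knight [1988]. The standard exact algorithm is again cubic, and Laber et al. [2002] gave fast approximations.

The third is join ordering for chain queries. Its cubic dynamic program [Ono and Lohman 1990] is also the core of the method of Neumann and Radke [2018] for large queries. With the usual output-size cost [Cluet and Moerkotte 1995], the problem is (1) with $w(i,j)=\alpha_i\beta_j$. It resembles matrix chain ordering, which takes only $O(n\log n)$ time [Hu and Shing 1982, 1984].

We reduce minimum-weight clique to each of the three. The closest lower bounds we know are those of Alman et al. [2023] for a general cost tensor $w(i,t,j)$. They prove hardness under the Strong Exponential Time Hypothesis for slightly superconstant tensor rank, and a reduction from all-pairs shortest paths for slice rank three. Our problems have fixed cost formulas and only $O(n)$ input numbers, and the third has rank one.

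Splitting a $3k$-clique into three $k$-tuples is due to Nešetřil and Poljak [1985]. Clique reductions of this kind have been applied to parsing and RNA folding [Abboud et al. 2015] and, with weights, to tree edit distance [Bringmann et al. 2018]. There, gadgets are compared by matching symbols. Here they must communicate through products of numbers.

1.2. DEFINITIONS. A binary search tree has *keys* $1,\dots,n$ as internal nodes and *gaps* $0,\dots,n$ as leaves. We add dummy keys $0$ and $n+1$. The keys in the subtree of $t$ are those strictly between two keys $\mathrm{lf}(t)$ and $\mathrm{rt}(t)$, the *bounds* of $t$. Each bound is an ancestor of $t$ or a dummy. Given nonnegative weights on keys and gaps, $W(t)$ is the total weight in the subtree of $t$. Knuth's problem is to minimize $\sum_tW(t)$.

*Definition* 1. In $\mathrm{Tape}(\theta)$ we are given the weights, positions $x_1<\dots<x_n$, and numbers $a,b\ge0$. The cost of a tree is

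$$\sum_t\bigl(b+a\,|x_t-x_{\mathrm{par}(t)}|^\theta\bigr)W(t).$$

Here $\mathrm{par}(t)$ is the parent of $t$. For the root it is key 1, where the head starts.

*Definition* 2. In $\mathrm{Probe}$ we are given the weights and positive costs $c_1,\dots,c_n$. The cost of a tree is $\sum_tc_tW(t)$.

*Definition* 3. For a fixed polynomial $F$, the problem $\mathrm{Ends}(F)$ is (1) with $w(i,j)=F(\alpha_i,\beta_j)$, for given positive numbers $\alpha_i,\beta_j$. The cost of a tree is $\sum_tF(\alpha_{\mathrm{lf}(t)},\beta_{\mathrm{rt}(t)-1})$.

In each problem the task is to compute the minimum cost.

*Definition* 4. A problem is *clique-hard* if the following holds for every fixed $k$. Given an $r$-vertex graph with polynomially bounded integer edge weights, one can deterministically construct, in $\tilde O(r^{2k+2})$ time, an instance with $O(r^{k+1})$ keys and $O(\log r)$-bit rational data. The minimum weight of a $3k$-clique can be read off from the optimal cost of this instance, given to $O(\log r)$ bits of precision.

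The hidden constants, including those in the bit lengths, depend on $k$.

1.3. MATHEMATICAL FRAMEWORK. Our results are as follows.

THEOREM 1. *For every positive rational $\theta\neq1$, $\mathrm{Tape}(\theta)$ is clique-hard, even with $b=1$, $a\le1/n$ and all positions in $[0,1]$.*

THEOREM 2. *$\mathrm{Probe}$ is clique-hard, even with all costs in $[1-1/n,\,1+1/n]$.*

THEOREM 3. *Let $F(x,y)$ be a polynomial with rational coefficients that is not of the form $F_1(x)+F_2(y)$. Then $\mathrm{Ends}(F)$ is clique-hard.*

Thus a quadratic algorithm for any of these problems would find minimum-weight $3k$-cliques in $\tilde O(r^{2k+2})$ time. The algorithm of Alman and Vassilevska Williams [2026] gives $O(r^{2.9995k})$, and the refinements we know of leave the exponent above $2.99k$. Short of a very large advance on cliques, then, Wachs's exponent $\theta=1$ is the only positive rational one that admits a quadratic algorithm.

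The $k$-clique hypothesis says that even unweighted $3k$-cliques require $r^{\omega k-o(k)}$ time, where $\omega$ is the exponent of matrix multiplication. It rules out $O(n^c)$ time for all three problems whenever $2\le c<\omega$.

*Note*: The theorems do not cover uniform access weights, arbitrary nonlinear travel functions, or additive $F$. They also do not exclude small polynomial savings over $n^3$.

The proofs share one plan. Section 2 recasts the clique problem as a labeling problem on a binary tree of constant size. We then construct an instance with one optimal tree for each labeling, and perturb it so that the best labeling wins. Sections 3 and 4 do this for the search problems, and Section 5 does it for $\mathrm{Ends}(F)$.

Throughout, *polynomial* means bounded by $r^{O(1)}$. Parameters are chosen in a stated order. "Large" and "small" mean a sufficiently large polynomial and the reciprocal of one, given the earlier choices.

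## 2. *The Relay Problem*

We may assume that $r$ is a power of two and that the vertices are $0,\dots,r-1$. Shift the edge weights to be nonnegative, and give loops and nonedges a weight greater than that of any $3k$-clique. This yields a symmetric function $e$ with values in $[0,U]$, where $U\ge1$ is polynomial. We want $E^*$, the minimum of $\sum_{i<j}e(v_i,v_j)$ over all $3k$-tuples of vertices.

Put $M=r^{k+1}$. A *label* is an integer $0\le z<M$. Its *tuple* is $\lfloor z/r\rfloor$, whose base-$r$ digits $d_1(z),\dots,d_k(z)$ are vertices. Its *guess* is $y(z)=z\bmod r$.

We build an ordered list of *stations*. To *grow an arm* on adjacent stations $(u_0,u_1)$, insert $u_2,\dots,u_{8k+1}$ in turn, placing $u_s$ between $u_{s-2}$ and $u_{s-1}$.

*Definition* 5. Start with a station $A$ and a station $C$ to its right. Grow an arm on $(A,C)$, and call its last two stations $A'=u_{8k}$ and $C'=u_{8k+1}$. Insert a station $B$ between these two, and grow arms on $(A',B)$ and $(C',B)$. The *frame* is the binary search tree obtained by inserting the stations in this order. The stations $A,B,C$ are the *sources*.

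Write $\mathrm{dep}(v)$ for depth in the frame. It is at most $D=16k+2$. A nonsource $v=u_s$ has two bounds: its parent $\pi(v)=u_{s-1}$ and its *predecessor* $v^-=u_{s-2}$.

*Observation* 1. For a nonsource $v$, we have $\mathrm{dep}(v^-)<\mathrm{dep}(\pi(v))$, and no station lies between $v$ and $v^-$.

An inserted station $u_s$ is *active* if $s$ is odd and *passive* if $s$ is even. For $1\le j\le k$, *round* $j$ of an arm consists of $u_{8j-6},\dots,u_{8j+1}$. These are four active stations and their four passive parents. The third active station is the *checker* of the round.

Put $g_v(z)=\lfloor z/r\rfloor$ if $v$ is the first or second active station of a round. Put $g_v(z)=z$ for all other nonsources.

*Definition* 6. A labeling $\mathbf z=(z_v)$ of the stations is *consistent* if $g_v(z_v)=g_v(z_{v^-})$ for every nonsource $v$. With $Q=kU$, its value is

$$E(\mathbf z)=\sum_{v\text{ source}}\ \sum_{i<j}e\bigl(d_i(z_v),d_j(z_v)\bigr)+\sum_{v\text{ checker}}\Bigl[\sum_{i}e\bigl(d_i(z_v),y(z_v)\bigr)+Q\bigl(y(z_v)-d_{j(v)}(z_{\pi(v)})\bigr)^2\Bigr],$$

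where $j(v)$ is the number of the round containing $v$.

LEMMA 1. *The minimum of $E$ over consistent labelings is $E^*$.*

PROOF. In a consistent labeling, the passive stations of an arm carry the tuple of its $u_0$, and the active ones carry the tuple of its $u_1$. The three arms therefore carry the three pairs of source tuples. The source tuples and the checkers' guesses can be chosen independently, since the second active station of a round may take any guess.

A wrong guess costs at least $Q$, and a correct one costs at most $Q$. So the minimum of the bracket over the guess is $\sum_ie(d_i(z_v),d_{j(v)}(z_{\pi(v)}))$. Summing over all rounds counts each pair of vertices from different tuples once. The first sum in $E$ counts the remaining pairs. □

Call a function of $\mathbf z$ *unary* if it has the form $\sum_vh_v(z_v)$. Write $V\simeq V'$ if $V-V'$ is unary. For example,

$$E\simeq-2Q\sum_{v\text{ checker}}y(z_v)\,d_{j(v)}(z_{\pi(v)}).\tag{2}$$

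Every unary function below has polynomial values, and each table entry $h_v(z)$ is an explicit sum of $O(M)$ terms. All the tables can therefore be computed, to any inverse polynomial accuracy, in $\tilde O(M^2)$ time. This is the dominant cost of our reductions.

*Definition* 7. A function $V$ of $\mathbf z$ is *faithful* if $|V-E|\le1/8$ on consistent labelings and $V\ge E^*$ on the others.

The minimum of a faithful function is within $1/8$ of $E^*$. The next lemma shows that one product, together with unary terms, can enforce one consistency condition.

LEMMA 2. *Let $x$ be a real function and $g$ an integer function on labels, such that $g(z)<g(z')$ implies $x(z)+1\le x(z')$. There is a function $\Pi(z,z')\simeq-x(z)g(z')$ that is zero if $g(z)=g(z')$ and at least $1/2$ otherwise.*

PROOF. Let $\gamma_0<\dots<\gamma_m$ be the values of $g$, and let $t_h=\min\{x(z):g(z)=\gamma_h\}-\frac12$. Then $t_h-x(z)$ is at most $-\frac12$ if $g(z)\ge\gamma_h$, and at least $\frac12$ otherwise. Put

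$$\Psi(z,z')=\sum_{h\ge1:\ \gamma_h\le g(z')}(\gamma_h-\gamma_{h-1})\bigl(t_h-x(z)\bigr),\qquad\Pi(z,z')=\Psi(z,z')-\Psi(z,z).$$

The coefficient of $x(z)$ in $\Psi(z,z')$ is $\gamma_0-g(z')$, so $\Pi\simeq-x(z)g(z')$. Clearly $\Pi=0$ if $g(z')=g(z)$. If $g(z')>g(z)$, then $\Pi$ is a nonempty sum of terms that are at least $\frac12$. If $g(z')<g(z)$, it is the negative of a nonempty sum of terms that are at most $-\frac12$. □

## 3. *A Family of Optimal Search Trees*

We now construct an instance of Knuth's problem with one distinguished optimal tree for each labeling.

Give the root of a tree the *cell* $[0,1]$, and give the children of each node the two halves of its cell. The *location* of a key is the midpoint of its cell. The cells of the gaps tile $[0,1]$ by dyadic intervals, with the keys located at the breakpoints. Every such tiling comes from a unique tree. A key has depth $d$ exactly when its location is an odd multiple of $2^{-d-1}$.

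The construction has three kinds of parameters, which are fixed in Section 4:

- a polynomial power of two $S\ge2^{D+6}M$;
- a sign $s_v$ for each station;
- a function $\eta_v(z)=3z+\xi_v(z)$ for each station, where $\xi_v(z)\in[0,\frac12)$ is a multiple of $1/(2r)$.

Let $L_v$ be the location of $v$ in the frame, and let $\sigma_v=S^{-\mathrm{dep}(v)-1}$. The *zone* of $v$ is $[L_v-4M\sigma_v,\,L_v+4M\sigma_v]$. It consists of $8M$ *slots* of length $\sigma_v$. The $L_v$ are multiples of $2^{-D-1}$ and $4M\sigma_v\le2^{-D-4}$, so the zones are disjoint.

Tile the rest of $[0,1]$ by maximal dyadic intervals, called *fillers*. There are $O(\log r)$ of them. The two that adjoin the zone of $v$ have length $4M\sigma_v$.

*Definition* 8. The *base instance* has, in left-to-right order, one gap of weight $3\ell$ for each filler of length $\ell$, and a *cluster* of $9M-1$ gaps for each zone. All keys have weight zero. In the cluster of $v$:

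1. The first $2M$ and the last $2M$ gaps are *flexible* and have weight $2\sigma_v$.
2. For $0\le i<M$, the key after the $(4M+i)$th gap is *candidate* $i$, and the key after the $(5M+i)$th gap is its *twin*. Candidate $i$ stands for label $i$ if $s_v=1$, and for label $M-1-i$ if $s_v=-1$.
3. The gap between the candidates for labels $z$ and $z+1$ has weight $\sigma_v(\eta_v(z+1)-\eta_v(z))$. All remaining gaps have weight $3\sigma_v$.

There are $n=O(M)$ keys. The total weight to the left of the candidate of $v$ for label $z_v$ is

$$\Omega_v=\text{const}+s_v\sigma_v\eta_v(z_v).\tag{3}$$

Given a labeling $\mathbf z$, let candidate $i_v$ stand for $z_v$. The *standard tree* $T_{\mathbf z}$ is the tiling by fillers and slots in which the first $i_v$ and the last $M-1-i_v$ slots of each zone are halved. Let $W_0(t)$ be the base weight of the subtree of $t$, and let $C_0(T)=\sum_tW_0(t)$.

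LEMMA 3. *All standard trees minimize $C_0$. In every minimizer, each cluster tiles its zone, and each of its gaps fills a slot, except for $2(M-1)$ flexible gaps that fill half-slots. An even number $2i_v$ of these are among the first $2M$ gaps. Candidate $i$ and its twin then have locations*

$$L_v+(i-i_v)\sigma_v\qquad\text{and}\qquad L_v+(M+i-i_v)\sigma_v.\tag{4}$$

PROOF. We use the familiar Lagrangian argument for Kraft's equality. The cells of the gaps have total length one. Hence $C_0+4$ is the sum over gaps of $q\log_2(1/\ell)+4\ell$, where $q$ is the weight and $\ell$ the cell length.

This expression is convex in the depth. Halving $\ell$ changes it by $q-2\ell$, and doubling $\ell$ changes it by $4\ell-q$. So $\ell$ is the unique best length when $2\ell<q<4\ell$. This condition holds for every nonflexible gap with its length in a standard tree. For a flexible gap the best lengths are exactly $\sigma_v$ and $\sigma_v/2$. Standard trees give every gap a best length. They are therefore minimizers, and every other minimizer also gives every gap a best length.

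In a minimizer, the cluster of $v$ thus has total length between $(7M-1)\sigma_v$ and $(9M-1)\sigma_v$. It lies between two dyadic cells of length $4M\sigma_v$, so its length is a multiple of $4M\sigma_v$. Hence its length is $8M\sigma_v$, and all fillers and clusters are in their intended places.

It follows that $2(M-1)$ gaps of the cluster fill half-slots. The zone contains no shorter cell, so these gaps come in sibling pairs. Adding up cell lengths gives (4). □

By (4), candidate $i_v$ occupies the place that $v$ has in the frame. We call it the *chosen* key of $v$. The twins let us charge an arbitrary price for this choice.

LEMMA 4. *For any polynomially bounded function $h$ on $\{0,\dots,M-1\}$, there are nonnegative polynomial weights on the candidates and twins of $v$ that contribute $h(i_v)+\mathrm{const}$ to $\sum_tW(t)$ on every minimizer of $C_0$.*

PROOF. By (4), the twin of the chosen key is deeper than the chosen key by an integer $\Delta\ge1$ that does not depend on $i_v$. Let $H=\max|h|$. Give candidate $i$ weight $H-h(i)/\Delta$, and give its twin weight $H+h(i)/\Delta$. The pair with $i=i_v$ contributes $h(i_v)$ plus a constant.

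For $i\ne i_v$, the numbers $i-i_v$ and $M+i-i_v$ have the same 2-adic valuation, because $M$ is a power of two. So the two keys have a common depth, which is determined by $(i-i_v)\bmod M$. Their total weight is $2H$. As $i$ varies, this residue takes every nonzero value once, so these pairs contribute a constant. □

For a function $\kappa$ on pairs of keys, put

$$C_\kappa(T)=\sum_t\kappa(\mathrm{par}(t),t)\,W_0(t).$$

LEMMA 5. *Let $|\kappa|\le1$, and let $\lambda>0$ be inverse polynomial. Suppose that $C_\kappa(T_{\mathbf z})/\lambda\simeq V(\mathbf z)$ for a faithful $V$. Then one can find nonnegative polynomial weights, an inverse polynomial $\varepsilon\le1/(2n)$, and a number $C^*$ such that*

$$\Bigl|\,\min_T\sum_t\bigl(1+\varepsilon\kappa(\mathrm{par}(t),t)\bigr)W(t)-C^*-\varepsilon\lambda E^*\Bigr|\le\varepsilon\lambda/4.\tag{5}$$

PROOF. We define weight vectors $w_1$ and $w_2$, and write $C_1$ and $C_2$ for the corresponding values of $\sum_tW(t)$.

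In $w_1$, the $m$th flexible gap from either end of a cluster has weight $m$. Among minimizers of $C_0$ with given indices $i_v$, the standard tree is then the unique cheapest, by a margin of at least one, since its deeper gaps are the outermost ones. Its cost is a unary function. We cancel this function by adding key weights from Lemma 4 to $w_1$. Now, among minimizers of $C_0$, all standard trees have the same value of $C_1$, and every other tree has a value greater by at least one.

Use Lemma 4 again to choose $w_2$ so that $C_2(T_{\mathbf z})+C_\kappa(T_{\mathbf z})=\lambda V(\mathbf z)+\text{const}$.

Add $\tau w_1+\varepsilon w_2$ to the base weights. The cost of any tree in (5) is then

$$C_0+\tau C_1+\varepsilon(C_2+C_\kappa)+\varepsilon R,$$

where $|R|$ is at most $\tau+\varepsilon$ times a polynomial. Distinct values of $C_0$ differ by at least $\min_v\sigma_v/(2r)$. Choose $\tau$ small and then $\varepsilon$ small. Every optimal tree is now standard, and $|R|\le\lambda/8$. Since $V$ is faithful, (5) follows. The constants that make up $C^*$ can be evaluated on any one standard tree. □

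## 4. *The First and Second Reductions*

It remains to choose $\kappa$. For $\mathrm{Probe}$, the value $\kappa(s,t)$ must depend only on $t$. For $\mathrm{Tape}(\theta)$, it must equal $|x_t-x_s|^\theta$. For now we allow equal positions.

For each nonsource $v$, let $\chi_v(z)$ be a *displacement* that is nondecreasing along the candidates of $v$ from left to right. For sources put $\chi_v=0$. We assume that $\bar\chi=\max_{v,z}|\chi_v(z)|$ is below a suitable constant depending on $k$.

LEMMA 6. *Prescribe a sign for each nonsource. For $\mathrm{Probe}$, and for $\mathrm{Tape}(\theta)$ with $\theta\ne1$, there is a function $\kappa$ of the required form, with $|\kappa|\le1$, such that*

$$C_\kappa(T_{\mathbf z})\simeq\sum_{v\text{ nonsource}}\chi_v(z_v)\bigl(J_v\Omega_{\pi(v)}+K_v\Omega_{v^-}\bigr)+O(\bar\chi^2).\tag{6}$$

*The numbers $J_v$ and $K_v$ are nonzero and depend only on $k$, $\theta$ and the prescribed signs. Each $K_v$ has its prescribed sign. For $\mathrm{Probe}$ we have $J_v=-K_v$, and for $\mathrm{Tape}(\theta)$ we have $J_v<0$.*

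PROOF. For $\mathrm{Probe}$, let $\kappa(s,t)=\pm\chi_v(z)$ if $t$ is the candidate of $v$ for label $z$, with one sign per station. Let $\kappa(s,t)=0$ for all other $t$. The terms of the unchosen candidates of $v$ depend only on $z_v$. The chosen key of a nonsource $v$ has $W_0=\pm(\Omega_{v^-}-\Omega_{\pi(v)})$, with a sign fixed by the frame. This gives (6), with $K_v=-J_v=\pm1$ at our disposal.

For the tape, call a key a *hub* if it is an unchosen child of a chosen key in $T_{\mathbf z}$. Its cell is the interval between two consecutive points of $\{0,1\}\cup\{L_v\}$. The midpoint of this interval is outside the zones, so the hubs are the same keys for all $\mathbf z$. Each half of the interval meets at most one zone. Hence the terms of $C_\kappa$ for keys strictly below hubs form a unary function.

We first assign nominal positions to stations. Put the two dummies at $0$ and $1$ and the root at $1/2$. Put every other station one third of the way from its parent to its other bound.

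Let $v$ be a nonsource at distance $d$ from its parent, and so at distance $2d$ from $v^-$. By Observation 1, its child toward $v^-$ is a hub. Put that hub at distance $d'\in\{d/2,\,3d/2\}$ from $v$. Put every other hub midway between its bounds.

The candidate of $v$ for label $z$ goes at the nominal position of $v$ plus $\chi_v(z)$. Each remaining key goes at the position of the preceding key; this is well defined because key 1 is a hub. The positions are nondecreasing and lie in $[0,1]$.

Now expand the terms of the chosen keys and hubs in the displacements. Their nominal distances are positive constants, and the total base weight is at most 4, so the remainder after the linear terms is $O(\bar\chi^2)$. The weight $W_0$ of each such key is a difference of two prefix weights, so the terms of order zero are unary.

Write $\phi(d)=\theta d^{\theta-1}$. Let $d''$ be the nominal distance from $v$ to its child on the side of $\pi(v)$. If $\pi(v)$ lies to the left of $v$, the coefficient of $\chi_v(z_v)$ is

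$$\phi(d)(\Omega_{v^-}-\Omega_{\pi(v)})+\phi(d'')(\Omega_v-\Omega_{\pi(v)})-\phi(d')(\Omega_{v^-}-\Omega_v).$$

If $\pi(v)$ lies to the right, each derivative and each difference changes sign, so the expression is the same. The product $\chi_v\Omega_v$ is unary. We obtain (6) with

$$J_v=-\phi(d)-\phi(d''),\qquad K_v=\phi(d)-\phi(d').\tag{7}$$

Since $\theta\ne1$, the function $\phi$ is strictly monotone. The two choices of $d'$ therefore give the two signs of $K_v$. □

*Note*: This is the only use of the hypothesis $\theta\ne1$. With Wachs's affine cost, $K_v$ vanishes, and a station can no longer be tied to its predecessor.

PROOF OF THEOREMS 1 AND 2. Positions and prefix weights are both monotone along a cluster, whereas the factors in (2) are not. We therefore first write each product in (2) as a signed sum of products of monotone factors.

Let $v_1,\dots,v_4$ be the active stations of round $j$. Put $\xi(z)=d_j(z)/(2r)$ at the parents of $v_1$ and $v_3$. Put $\xi=0$ at all stations not covered by this rule. Define

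$$(m_{v_1},m_{v_2},m_{v_3},m_{v_4})=4Qr\,(r,\,-r,\,-1,\,1).$$

In a consistent labeling, the four parents share a label $z'$. The stations $v_3$ and $v_4$ share a label $z$, and $v_1$ and $v_2$ have tuple $\lfloor z/r\rfloor$. The terms in $3z'$ cancel, leaving

$$\sum_{i=1}^4m_{v_i}\,g_{v_i}(z_{v_i})\,\eta_{\pi(v_i)}(z')=4Qr\bigl(r\lfloor z/r\rfloor-z\bigr)\frac{d_j(z')}{2r}=-2Q\,y(z)\,d_j(z').$$

By (2), there is a function

$$E'\simeq\sum_{v\text{ active}}m_v\,g_v(z_v)\,\eta_{\pi(v)}(z_{\pi(v)})\tag{8}$$

that equals $E$ on consistent labelings. Its values are bounded by a polynomial that does not depend on $S$.

Next we choose the signs. Put $s_v=1$ for sources and active stations. The predecessor of an active station is active or a source. For active $v$ prescribe $K_v<0$. By Lemma 6 this fixes the sign of $J_v$, and we choose $s_{\pi(v)}$ so that $J_vs_{\pi(v)}$ has the sign of $m_v$. Each passive station is the parent of exactly one active station, so every $s_v$ is now defined. For passive $v$ prescribe the sign $-s_vs_{v^-}$. Then $K_vs_vs_{v^-}<0$ for every nonsource $v$.

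Set

$$\chi_v(z)=\frac{\lambda\,s_v\,\mu_v\,g_v(z)}{\sigma_{\pi(v)}},\qquad\mu_v=\begin{cases}|m_v/J_v|,&v\text{ active};\\ S^{-1/2},&v\text{ passive}.\end{cases}$$

These displacements are nondecreasing from left to right. Substitute them and (3) into (6), and divide by $\lambda$. Up to unary functions, four kinds of terms result.

1. The $J_v$ terms of active stations give (8).
2. The $J_v$ terms of passive stations are $O(M^2S^{-1/2})$.
3. The $K_v$ terms are $-R_v\,\eta_{v^-}(z_{v^-})\,g_v(z_v)$, where $R_v=|K_v|\mu_v\sigma_{v^-}/\sigma_{\pi(v)}$. By Observation 1, $R_v$ is at least a positive constant times $S^{1/2}$.
4. The remainder $O(\bar\chi^2/\lambda)$ is at most $\lambda$ times a polynomial, once $S$ is fixed.

Let $\Pi_v$ be given by Lemma 2 for $x=\eta_{v^-}$ and $g=g_v$. Choose $S$ large and then $\lambda$ small. We obtain

$$C_\kappa(T_{\mathbf z})/\lambda\simeq E'(\mathbf z)+\sum_{v\text{ nonsource}}R_v\Pi_v(z_{v^-},z_v)+\mathrm{err}(\mathbf z),$$

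where $|\mathrm{err}|\le1/8$ and $R_v/2>2\max|E'|+1$ for every $v$. The right-hand side is faithful, so Lemma 5 applies.

For $\mathrm{Probe}$, take $c_t=1+\varepsilon\kappa(\cdot,t)$. For $\mathrm{Tape}(\theta)$, take $b=1$ and $a=\varepsilon$. Finally, round all data to $O(\log r)$ bits, moving the positions slightly so that they become distinct. For $d,d'\in[0,1]$ we have

$$|d^\theta-d'^{\,\theta}|\le\max(1,\theta)\,|d-d'|^{\min(1,\theta)}.$$

So the rounding can be made to change the cost of every tree by less than $\varepsilon\lambda/8$. By (5), $E^*$ is the integer nearest to $(\mathrm{OPT}-C^*)/(\varepsilon\lambda)$, where $\mathrm{OPT}$ is the optimal cost of the rounded instance. □

## 5. *Further Applications*

5.1. COSTS DETERMINED BY THE ENDPOINTS. We keep the relay problem but use a different family of trees. For each station make a *block* of keys

$$G',\ G,\ t_0,\ t_1,\ \dots,\ t_{2M-2},\ H,\ H'.$$

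The key $t_{2z}$ is the *candidate* for label $z$, and the keys $t_{2z+1}$ are *adjusters*. The keys from $G$ to $H$ form the *core*. Arrange the blocks in the order of their stations, with one *spacer* key between consecutive blocks and one at each end.

The standard tree $T_{\mathbf z}$ is now defined as follows. The chosen keys $t_{2z_v}$ form a copy of the frame, and their remaining children are the spacers. A spacer has the preceding $H'$ as its left child and the following $G'$ as its right child, when these exist. The key $H$ is the left child of $H'$, and $G$ is the right child of $G'$.

The keys $t_i$ with $i<2z_v$ form the right subtree of $G$, arranged as a path in which $t_i$ has bounds $(G,t_{i+1})$. The keys $t_i$ with $i>2z_v$ form the left subtree of $H$, arranged as a path in which $t_i$ has bounds $(t_{i-1},H)$.

A *price list* $P$ gives each key, including the dummies, two prices $P^L$ and $P^R$. Key $t$ *pays* $P^L(\mathrm{lf}(t))+P^R(\mathrm{rt}(t))$, and $P(T)$ is the total paid. Prices that we do not mention are zero.

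*Observation* 2. For every price list, $P(T_{\mathbf z})$ is unary. Conversely, the price $P^R(t_{2i+1})$ is paid once if $i<z_v$ and is not paid otherwise. Setting it to $h(i+1)-h(i)$ for each $i$ contributes $h(z_v)-h(0)$. So prices on adjusters realize any unary function, up to a constant.

LEMMA 7. *Let $f_v^L$ and $f_v^R$ be polynomially bounded integer functions on labels. There is a polynomially bounded integer price list whose minimizers are exactly the standard trees, and in which the candidate of $v$ for label $z$ has prices $f_v^L(z)$ and $f_v^R(z)$, up to additive constants depending only on $v$.*

PROOF. We give a sequence of $O(1)$ integer price lists and minimize them in turn. Adding them with rapidly decreasing polynomial multipliers has the same effect.

*Step* 1. Put $P^R=1$ on every $G$ and $G'$, and $P^L=1$ on every $H$ and $H'$. The total is zero exactly when all $G,G'$ have empty left subtrees and all $H,H'$ have empty right subtrees. Standard trees have this property. In any such tree, $G'$ is the left bound of $G$, and the preceding spacer is the left bound of $G'$. Both are therefore ancestors of $G$. The symmetric statements hold for $H$.

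*Step* 2. Treat the stations in order of depth. For station $v$, put $P^L=1$ on everything to the left of its core and $P^R=1$ on everything to the right. Assume inductively that, for each station already treated, one of its keys $t_i$ occupies its place in the frame. The core of $v$ then lies in the subtree at the place of $v$.

Let $t$ be the highest key of the core; it pays 2. A key outside the core pays 2 if it is an ancestor of $t$, and 1 otherwise. Subtract the number of keys outside the core from the total.

If $t=G$, then $t$ has at least $\mathrm{dep}(v)+2$ ancestors by Step 1, and $H$ pays at least 1. The result is at least $\mathrm{dep}(v)+5$. The same holds if $t=H$.

Otherwise $t$ has at least $\mathrm{dep}(v)$ ancestors, and $G$ and $H$ each pay at least 1. The result is at least $\mathrm{dep}(v)+4$, which standard trees attain. Equality forces $t$ to occupy the place of $v$ and all other $t_i$ to pay nothing. The highest core key to the left of $t$ pays at least 1, so it is $G$. Thus the $t_i$ to the left of $t$ form the right subtree of $G$. Likewise, those to the right form the left subtree of $H$.

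Together with Step 1, this determines the tree except for the choice of $t$ and the shapes of these two subtrees in each block.

*Step* 3. Set both prices to 2 on candidates and to 3 on adjusters, and write $\rho_i$ for the price of $t_i$. Let $t=t_m$, and consider the $m$ keys in the right subtree of $G$. Those with left bound $G$ pay the prices of distinct keys among $t_1,\dots,t_m$. Every other one pays at least 4, which exceeds every $\rho_i$. So the path is the unique cheapest shape, at cost $\rho_1+\dots+\rho_m$.

Symmetrically, the left subtree of $H$ must be a path, at cost $\rho_m+\dots+\rho_{2M-3}$. The number of other keys with bound $t$ does not depend on $m$. Hence the block contributes a constant plus a positive multiple of $\rho_m$, which is least exactly when $t$ is a candidate. Precisely the standard trees remain.

*Step* 4. Give the candidates the prices $f_v^L$ and $f_v^R$, and use Observation 2 to make the total constant on standard trees. This list gets multiplier one. Each earlier list is constant on the candidates of a block, which proves the claim about prices. □

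PROOF OF THEOREM 3. The partial derivatives $F_x$, $F_y$ and $F_{xy}$ are nonzero polynomials. Fix a positive rational point $(x_0,y_0)$ at which none of them vanishes, evaluate them there, and put $\nu=F_{xy}/(F_xF_y)$.

Take $P$ from Lemma 7, for functions $f_v^L,f_v^R$ to be specified. Let $\hat P^R$ be further polynomially bounded prices on adjusters. Define

$$\alpha_i=x_0+\frac{\varepsilon P^L(i)}{F_x},\qquad\beta_{j}=y_0+\frac{\varepsilon P^R(j+1)+\varepsilon^2\hat P^R(j+1)}{F_y}.$$

By Taylor's formula, the cost of a tree is $nF(x_0,y_0)+\varepsilon P(T)+\varepsilon^2N(T)$, up to $\varepsilon^3$ times a polynomial. Here, for some constants $\nu_1$ and $\nu_2$,

$$N(T)=\sum_t\Bigl[\nu P^L(\mathrm{lf}(t))P^R(\mathrm{rt}(t))+\nu_1P^L(\mathrm{lf}(t))^2+\nu_2P^R(\mathrm{rt}(t))^2+\hat P^R(\mathrm{rt}(t))\Bigr].$$

For small $\varepsilon$, the data are positive and every optimal tree is standard.

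Call two stations *linked* if one is a bound of the other in the frame. In $T_{\mathbf z}$, the keys whose bounds are both chosen keys correspond one-to-one to the linked pairs. All other terms of $N$ are unary, so

$$N(T_{\mathbf z})\simeq\nu\sum_{u<v\text{ linked}}f_u^L(z_u)\,f_v^R(z_v).\tag{9}$$

We describe $f_v^L$ as the value that $v$ *shows* to its right, and $\operatorname{sgn}(\nu)f_v^R$ as the value it shows to its left. Then (9) is $|\nu|$ times the sum, over linked pairs, of the product of the values they show each other.

For each checker $v$, put $\zeta_v(z)=y(z)$ and $\zeta_{\pi(v)}(z)=-2Q\,d_{j(v)}(z)$. Put $\zeta=0$ at all other stations. For an integer $\Theta\ge M$, let

$$\iota_v(z)=z+\Theta\,\zeta_v(z),$$

which is injective. For a nonsource $v$, let $\hat g_v=g_v$ if $v$ is the first or second active station of a round, and let $\hat g_v=\iota_{v^-}$ otherwise. In the first case $\iota_{v^-}(z)=z$. So in both cases Lemma 2 applies with $x=\iota_{v^-}$ and $g=\hat g_v$. The resulting $\Pi_v$ vanishes exactly when the consistency condition at $v$ holds.

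Let each source $v$ show $\iota_v$ to both sides. Let each nonsource $v$ show $\iota_v$ toward its parent and $-\Gamma\hat g_v$ toward $v^-$, where $\Gamma$ is a positive integer.

By Observation 1, $v^-$ is the only station linked to $v$ on that side. Thus the pair $\{v^-,v\}$ contributes $-\Gamma\,\iota_{v^-}(z_{v^-})\,\hat g_v(z_v)$, and every other linked pair contributes $\iota_u(z_u)\iota_v(z_v)$. Linked stations have indices differing by at most two in some arm. Hence $\zeta_u\zeta_v$ vanishes unless the pair consists of a checker and its parent. By (2),

$$\frac{N(T_{\mathbf z})}{|\nu|\Theta^2}\simeq E(\mathbf z)+\frac{\Gamma}{\Theta^2}\sum_{v\text{ nonsource}}\Pi_v(z_{v^-},z_v)+O\!\left(\frac{MQr}{\Theta}\right).$$

Choose $\Theta$ large and then $\Gamma$ large, so that the right-hand side is faithful. By Observation 2, choose $\hat P^R$ so that the two sides differ only by a constant. Finally, choose $\varepsilon$ small. The optimal cost is then a known constant plus $\varepsilon^2|\nu|\Theta^2(E^*+\delta)$, where $|\delta|\le1/4$. The instance has $O(M)$ keys and $O(\log r)$-bit rational data. □

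5.2. CHAIN QUERIES. A chain query has relations of cardinalities $N_0,\dots,N_n$, with a predicate of selectivity $\varphi_l\in(0,1]$ between relations $l-1$ and $l$. In the standard model, the join of relations $i,\dots,j$ has size

$$w(i,j)=\prod_{l=i}^{j}N_l\prod_{l=i+1}^{j}\varphi_l.$$

The cost $C_{\mathrm{out}}$ of a join tree is the sum of the sizes of its join results. In a tree without cross products, every join combines two adjacent intervals of relations. The minimum cost over such trees is therefore $B_{0,n}$ in (1).

COROLLARY 1. *Minimizing $C_{\mathrm{out}}$ over bushy join trees without cross products is clique-hard for chain queries. This holds even when every interval of relations has a polynomially bounded positive integer size.*

PROOF. Apply Theorem 3 to $F(x,y)=xy$. The constructed data have a polynomial common denominator. Multiplying by it makes all $\alpha_i$ and $\beta_j$ positive integers, and scales the cost of every tree by the same factor. Put $N_l=\alpha_l\beta_l$ and $\varphi_l=1/(\alpha_l\beta_{l-1})$. The product defining $w(i,j)$ telescopes to $\alpha_i\beta_j$. □
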